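# A memory lower bound for the projected viscosity algorithm for pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected algorithm of Yao, Shahzad, Liou and Zhu for Lipschitz pseudocontractions stores a new half-space at every step. We ask how small its residual can become, on a bounded domain, when only the newest cut and $m$ further half-spaces are kept. Let the viscosity term be a $\rho$-contraction, $0<\rho<1$, and let $q=\rho/(1+\sqrt{1-\rho^2})$. In infinite-dimensional Hilbert space, for every deterministic rule that discards or merges cuts, we construct an example whose residual always stays above a multiple of $q^{16m}$. We also give a rule whose residual is eventually below a multiple of $q^m$. Hence the worst-case number of half-spaces needed for residual $\varepsilon$ is $\log(1/\varepsilon)/\operatorname{arcosh}(1/\rho)$, up to an asymptotic factor of 16 as $\varepsilon\to0$. For Meir-Keeler contractions this number is finite but can grow arbitrarily fast.

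## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *pseudocontractive* when
$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in C,$$
and $Fix(T)$ is its fixed point set. A *$\rho$-contraction*, or Banach contraction, is a mapping with Lipschitz constant $\rho<1$. We fix $L>1$ and parameters
$$0<a<\alpha_n\le\beta_n<b<\frac1{\sqrt{1+L^2}+1}.\tag{1.1}$$
In particular, $b<1/2$ and $bL<1$.

Projection algorithms obtain strong convergence by enclosing $Fix(T)$ in half-spaces. The basic scheme goes back to Haugazeau [5]. For nonexpansive mappings it takes the following form.

**Theorem 1.1 (Hybrid Algorithm, [12]).** *Let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. Starting from $x_0\in C$, let*
$$
\begin{cases}
C_n=\{z\in C:\|(1-\alpha_n)x_n+\alpha_nTx_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_0-x_n,z-x_n\rangle\le0\},\\
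x_{n+1}=proj_{C_n\cap Q_n}(x_0).
\end{cases}\tag{1.2}
$$
*Then $x_n\to proj_{Fix(T)}(x_0)$ in norm.*

Zhou [18] combined this scheme with an Ishikawa step to cover Lipschitz pseudocontractions, still with two half-spaces. Takahashi, Takeuchi and Kubota [15] kept all previous cuts instead. Kimura and Nakajo [6] then replaced the anchor $x_0$ by a viscosity term $f(x_n)$, in the spirit of [11, 14]. Yao, Shahzad, Liou and Zhu obtained the following result for pseudocontractions.

**Theorem 1.2 (Projected Algorithm, [16]).** *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $Fix(T)\neq\emptyset$, and let $f:C\to C$ be a Meir-Keeler contraction. Starting from $x_0\in C_0=C$, let*
$$
\begin{cases}
y_n=(1-\beta_n)x_n+\beta_nTx_n,\\
W_n=\{z\in H:\|(1-\alpha_n)x_n+\alpha_nTy_n-z\|\le\|x_n-z\|\},\\
C_{n+1}=C_n\cap W_n,\qquad x_{n+1}=proj_{C_{n+1}}f(x_n).
\end{cases}\tag{1.3}
$$
*Then $\{x_n\}$ converges in norm to the fixed point of $proj_{Fix(T)}f$.*

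**Remark 1.3.** In [16, Remark 3.4], (1.3) is described as simpler than Zhou's algorithm. However, its $n$th projection involves $n$ half-spaces. The natural improvement is to discard old cuts or merge them. For a constant anchor, and for related minimization problems, this can be done without losing convergence; see Combettes [2], Ben-Tal and Nemirovski [1] and Pang [13]. Those arguments use an objective function, and none is available when $I-f$ is not a gradient.

We show how far this improvement can go. Suppose that the newest cut and $m$ other half-spaces are kept, and that the latter are produced from the current constraints by an arbitrary deterministic rule. For bounded $C$, let $E_m(f)$ be the best limiting residual that such a rule can guarantee for all $T$ and $x_0$. For $0<\rho<1$, put
$$c=\sqrt{1-\rho^2},\qquad q=\frac{\rho}{1+c}=e^{-\operatorname{arcosh}(1/\rho)}.\tag{1.4}$$
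We prove the following, with positive constants $c_1,c_2$ independent of $m$.

- If $\dim H=\infty$, there are a bounded $C$ and an affine $\rho$-contraction $f$ with $E_m(f)\ge c_1q^{16m}$ for all $m$. The bound holds at every iterate, and $T$ can be taken to be a Banach contraction.
- For every $\rho$-contraction on a bounded $C$ and every $m\ge1$, we have $E_m(f)\le c_2q^m$.
- For every Meir-Keeler contraction on a bounded $C$, we have $E_m(f)\to0$. If $\dim H=\infty$, this convergence can be arbitrarily slow.

The closest lower bounds that we know are Pang's [13], which concern the speed of Haugazeau-type methods for minimization. The results in [9, 17] trade bits of memory against oracle calls in finite dimension, and those in [7] concern acceleration of subspace methods with memory. Our bound limits the accuracy however many iterations are performed. It concerns the update in (1.3), and does not apply to schemes that give the viscosity term a vanishing weight, such as [3, 11].

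## 2. Preliminaries

For a nonempty closed convex set $D\subset H$, a point $u\in D$ equals $proj_D(w)$ exactly when
$$\langle u-w,z-u\rangle\ge0,\qquad z\in D.\tag{2.1}$$
Both $proj_D$ and $2\,proj_D-I$ are nonexpansive. Half-spaces are closed, and we count $H$ itself as a half-space. The numbers in (1.4) satisfy
$$\rho q=1-c,\qquad q^2=\frac{1-c}{1+c},\qquad c=\frac{1-q^2}{1+q^2}.\tag{2.2}$$

A mapping $f:C\to C$ is a *Meir-Keeler contraction* [10] if each $\eta>0$ admits $\delta>0$ such that $\|x-y\|<\eta+\delta$ implies $\|f(x)-f(y)\|<\eta$. Such a mapping is nonexpansive.

**Lemma 2.1 ([14]).** *If $f$ is a Meir-Keeler contraction on $C$ and $\eta>0$, there is $r\in(0,1)$ such that $\|f(x)-f(y)\|\le r\|x-y\|$ whenever $\|x-y\|\ge\eta$.*

Conversely, a nonexpansive mapping with this property is a Meir-Keeler contraction: take $\eta+\delta=\eta/r$.

**Lemma 2.2 (Kirszbraun-Valentine theorem).** *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

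**Lemma 2.3 (Lagrange multipliers under Slater's condition).** *Let $h,h_1,\dots,h_k$ be continuous affine functions on $H$, and suppose that some $p\in C$ has $h_j(p)>0$ for all $j$. If $h\ge0$ on $\{z\in C:h_j(z)\ge0\text{ for all }j\}$, then there are $\pi_j\ge0$ with $h\ge\sum_j\pi_jh_j$ on $C$.*

The next facts are essentially contained in [16]. We include a short proof.

**Lemma 2.4.** *Let $T$ be an $L$-Lipschitz pseudocontraction on $C$, let $x_n\in C$, and define $y_n,W_n$ as in (1.3). Then $Fix(T)\subset W_n$, and*
$$\|x_n-Tx_n\|\le\frac{2\|z-x_n\|}{a(1-bL)},\qquad z\in W_n.\tag{2.3}$$

*Proof.* Put $e=Tx_n-x_n$ and $g=Ty_n-x_n$. Then
$$W_n=\{z:2\langle g,z-x_n\rangle\ge\alpha_n\|g\|^2\},\qquad \|g-e\|\le\beta_nL\|e\|.\tag{2.4}$$
These relations give (2.3). For $p\in Fix(T)$, pseudocontractivity gives $\langle e,p-x_n\rangle\ge0$ and $\langle g-\beta_ne,p-y_n\rangle\ge0$. Therefore, by (2.4) and (1.1),
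$$
\begin{aligned}
2\langle g,p-x_n\rangle&\ge2\beta_n\langle g,e\rangle-2\beta_n^2\|e\|^2\\
&\ge\beta_n\|g\|^2+\beta_n(1-2\beta_n-\beta_n^2L^2)\|e\|^2\ge\alpha_n\|g\|^2.\qquad\square
\end{aligned}
$$

## 3. Main results

We first describe the limited-memory versions of (1.3) and prove the lower bound. We then give a rule for the upper bound. Call $T:C\to C$ *admissible* if it is an $L$-Lipschitz pseudocontraction with a fixed point. Every Banach contraction of $C$ is admissible.

**Algorithm 3.1.** Let $T$ be admissible, $f:C\to C$ and $m\ge0$. Take $x_0\in D_0=C$. Given $x_n$ and $D_n$, form $y_n$ and $W_n$ as in (1.3), choose half-spaces $G_n^1,\dots,G_n^m$ containing $D_n\cap W_n$, and set
$$D_{n+1}=C\cap W_n\cap G_n^1\cap\dots\cap G_n^m,\qquad x_{n+1}=proj_{D_{n+1}}f(x_n).\tag{3.1}$$

By Lemma 2.4, $Fix(T)\subset D_n$ for all $n$, so the sequence is well defined.

An *$m$-rule* is any deterministic choice of the $G_n^j$ as functions of $C$, $f$, the parameters and the history $(x_k,Tx_k,Ty_k)_{k\le n}$. This includes every way of deleting constraints or replacing them by nonnegative combinations. We do not restrict the computational cost of a rule, and the constraint $z\in C$ is not counted. For bounded $C$, define
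$$E_m(f)=\inf_{m\text{-rules}}\ \sup_{T\text{ admissible},\ x_0\in C}\ \limsup_{n\to\infty}\|x_n-Tx_n\|.\tag{3.2}$$

Suppose now that $\dim H=\infty$. Let $V$ be the Hilbert sum of countably many copies of the complex space $L^2((0,\infty),e^{-y}dy)$. We regard $V$ as a real Hilbert space by taking the real part of its inner product, and identify a closed subspace of $H$ with $V\oplus\ell^2\oplus\mathbb R$. Let $e_0,e_1,\dots$ be the standard basis of the real space $\ell^2$, and put
$$
\begin{aligned}
\Sigma&=\{s\in\ell^2:\|s\|\le1,\ s_k\ge0\text{ for all }k\},\\
C&=\{(v,s,t):\|v\|\le1,\ s\in\Sigma,\ |t|\le1\},\qquad p=(0,0,1).
\end{aligned}\tag{3.3}
$$
Then $\operatorname{diam}C\le4$. Given $0<\rho<1$ and a mapping $\Lambda:\Sigma\to\Sigma$, define $f:C\to C$ by
$$f(v,s,t)=(\kappa v,\Lambda(s),-1),\qquad\kappa=\rho(\rho-\mathbf ic),\tag{3.4}$$
where $\mathbf i$ is the imaginary unit. Note that $|\kappa|=\rho$.

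**Theorem 3.2.** *Let $C$ and $f$ be given by (3.3) and (3.4), let $m\ge0$, and put $\gamma=c^3q^{8m+14}$. Suppose that $0<\varepsilon\le a/100$ and $\lambda\in[0,1]$ satisfy*
$$\Lambda(\varepsilon e_n)=\lambda\varepsilon e_{n+1}\quad(n\ge0),\qquad(1-\lambda)\varepsilon\le\frac{a\gamma^2}{3600}.\tag{3.5}$$
*Then for every $m$-rule there are $x_0\in C$ and a Banach contraction $T:C\to C$ with $Fix(T)=\{p\}$ such that the sequence (3.1) satisfies*
$$\|x_n-Tx_n\|\ge\varepsilon\quad\text{and}\quad\|x_n-p\|\ge1\qquad\text{for all }n\ge0.$$

**Remark 3.3.** As in the usual resisting-oracle arguments, we choose the values of $T$ while the algorithm runs. The iterates are driven by $m+2$ counters. Each of the $m+1$ stored half-spaces forbids the advance of at most one counter, so some counter can always advance.

*Proof.* Put $\sigma=(a\varepsilon/200)^{1/2}$ and $\varepsilon'=(1-\lambda)\varepsilon$.

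**Step 1. From a sequence in $V$ to a mapping $T$.** Let $v_0,v_1,\dots$ be a finite or infinite sequence in the unit ball of $V$. Put $x_n=(\sigma v_n,\varepsilon e_n,0)$. Step 4 will choose the $v_n$ so that these are the actual iterates. Whenever $v_{n+1}$ is given, put $\omega_n=v_{n+1}-\kappa v_n$ and
$$d_n=x_{n+1}-f(x_n)-K_n(0,e_n,0)=(\sigma\omega_n,\ \varepsilon'e_{n+1}-K_ne_n,\ 1).$$
Here $K_n$ is the least number in $[\alpha_n/4,\alpha_n]$ for which
$$2\langle d_n,x_{n+1}-x_n\rangle=\alpha_n\varepsilon\|d_n\|^2.\tag{3.6}$$
To see that it exists, write (3.6) as
$$K_n+\varepsilon'+\frac a{200}\langle\omega_n,v_{n+1}-v_n\rangle=\frac{\alpha_n}2\left(1+K_n^2+\varepsilon'^2+\sigma^2\|\omega_n\|^2\right).$$
Since $\|\omega_n\|\le2$, the left side is within $3a/100$ of $K_n$. For $0\le K_n\le1/2$, the right side lies in $[\alpha_n/2,3\alpha_n/4]$. The intermediate value theorem therefore applies. In particular, $a/4\le K_n\le1/2$ and $1\le\|d_n\|^2\le2$.

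We claim that there is a Banach contraction $T:C\to C$ with
$$Tp=p,\qquad Tx_n=T(x_n+\beta_n\varepsilon d_n)=x_n+\varepsilon d_n\tag{3.7}$$
for all these $n$.

Write $x_n(\beta)=x_n+\beta\varepsilon d_n$. This point belongs to $C$ for $0\le\beta\le1$. Let $n\ne k$ and $\beta,\beta'\in[0,1]$, and consider the three components of $x_n(\beta)-x_k(\beta')$.

- The first differs from $\sigma(v_n-v_k)$ by a vector of norm at most $4\sigma\varepsilon$. Its squared norm is thus within $17\sigma^2\varepsilon$ of $\sigma^2\|v_n-v_k\|^2$.
- The second differs from $\varepsilon(1-\beta K_n)e_n-\varepsilon(1-\beta'K_k)e_k$ by a vector of norm at most $\sqrt2\varepsilon^2$. Its squared norm is thus within $5\varepsilon^3$ of $\varepsilon^2[(1-\beta K_n)^2+(1-\beta'K_k)^2]$.
- The third vanishes when $\beta=\beta'$.

For $0\le\beta\le1/2$ we have $(1-\beta K_n)^2-(1-K_n)^2\ge K_n-\frac34K_n^2\ge5a/32$. Hence, for $\beta,\beta'\in[0,1/2]$,
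$$\|x_n(\beta)-x_k(\beta')\|^2-\|x_n(1)-x_k(1)\|^2\ge\frac{5a\varepsilon^2}{16}-34\sigma^2\varepsilon-10\varepsilon^3\ge\frac{a\varepsilon^2}{25}.$$
Moreover, on $[0,1]$,
$$\frac{d}{d\beta}\|x_n(\beta)-p\|^2\le2\varepsilon(2\sigma^2-1+2\varepsilon)\le-\varepsilon.$$
Thus $\|x_n(\beta)-p\|^2-\|x_n(1)-p\|^2\ge\varepsilon/2$ for $\beta\le1/2$.

Since $\operatorname{diam}C\le4$, the prescription (3.7) is consistent and has Lipschitz constant at most $(1-a\varepsilon^2/400)^{1/2}$. Extending it by Lemma 2.2 and composing with $proj_C$ proves the claim.

For this $T$ we have $y_n=x_n(\beta_n)$. By (2.4) and (3.6),
$$W_n=\{z:h_n(z)\ge0\},\qquad h_n(z):=\langle d_n,z-x_{n+1}\rangle,$$
and $h_n(p)\ge1-2\sigma^2-\varepsilon^2>0$. For $z=(v,s,t)\in C\cap W_n$,
$$\langle x_{n+1}-f(x_n),z-x_{n+1}\rangle=h_n(z)+K_ns_n\ge0.$$
By (2.1), every closed convex set $D$ therefore satisfies
$$x_{n+1}\in D\subset C\cap W_n\quad\Longrightarrow\quad x_{n+1}=proj_Df(x_n).\tag{3.8}$$

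**Step 2. The counters.** Let $B$ denote multiplication by $1-\kappa=c(c+\mathbf i\rho)$, so that $\langle Bv,v\rangle=c^2\|v\|^2$. Consider the unit vectors $\xi_k(y)=e^{\mathbf iqky}$, $k\ge0$. For integers $l\ge0$, integration and (2.2) give
$$\langle B\xi_k,\xi_{k+l}-\xi_k\rangle=c\left(\frac{c+\rho ql}{1+q^2l^2}-c\right)\ge\frac c{1+q^2}\left(\mathbf 1_{l=1}-(1-q^2)\mathbf 1_{l\ge1}\right).\tag{3.9}$$

Put $M=m+2$, $r=q^8$ and $\theta=q^2/(1+q^2)^2$. Note that $1+q^2\le1/\theta$. Let $\tau(0)=0,\tau(1),\tau(2),\dots$ be vectors in $\mathbb Z^M$, each obtained from the preceding one by adding 1 to a single coordinate. We call the coordinates *counters*. Define
$$u_i=\sqrt{1-r}\,\left(\xi_{\tau_1(i)},\ r^{1/2}\xi_{\tau_2(i)},\dots,r^{(M-1)/2}\xi_{\tau_M(i)},0,0,\dots\right)\in V,$$
so that $\|u_i\|\le1$.

For a nonnegative measure $\mu$ on $\{0,\dots,i\}$ and $1\le j\le M$, put
$$g_j=\mu\{k:\tau_j(i)-\tau_j(k)=1\},\qquad o_j=\mu\{k:\tau_j(i)-\tau_j(k)\ge1\},\qquad\Gamma_j=\sum_{l\le j}g_l,$$
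with $\Gamma_0=0$. Let $\mathcal S_i$ be the set of those $\mu$ for which
$$o_j\le\Gamma_{j-1}/\theta+(1+q^2)g_j,\qquad1\le j\le M.\tag{3.10}$$
This is a convex cone containing the point mass $\delta_i$. Finally, define the bilinear form
$$R(\mu,\nu)=\sum_{k,l}\mu(k)\nu(l)\left(\langle Bu_k,u_l-u_k\rangle-\gamma\mathbf 1_{k\ne l}\right).$$
We establish two properties.

(A) *If $\mu\in\mathcal S_i$, then $R(\mu,\delta_i)\ge0$.*

This is trivial for $i=0$, so let $i\ge1$. We use (3.9), (3.10) and the inequality $\sum_jr^{j-1}\Gamma_{j-1}\le\frac r{1-r}\sum_jr^{j-1}g_j$ to get
$$
\begin{aligned}
\sum_k\mu(k)\langle Bu_k,u_i-u_k\rangle
&\ge\frac{c(1-r)}{1+q^2}\sum_jr^{j-1}\left(g_j-(1-q^2)o_j\right)\\
&\ge\frac{c(1-r)}{1+q^2}\left(q^4-\frac{(1-q^2)r}{\theta(1-r)}\right)\sum_jr^{j-1}g_j\\
&=c(1-q^2)^2q^4\sum_jr^{j-1}g_j\\
&\ge c(1-q^2)^2q^4r^{M-1}\Gamma_M=\gamma\,\Gamma_M/\theta.
\end{aligned}
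$$
If $j$ is the counter that advanced last, then $\mu\{k<i\}=o_j\le\Gamma_M/\theta$ by (3.10). This proves (A).

(B) *Given $\tau(0),\dots,\tau(i)$ and $\mu^1,\dots,\mu^{m+1}\in\mathcal S_i$, one can choose $\tau(i+1)$ so that $\mu^1,\dots,\mu^{m+1}$ and $\delta_i$ all belong to $\mathcal S_{i+1}$.*

We may ignore zero measures and normalize the others to have mass 1. Say that $\mu$ *blocks* $j$ if $\Gamma_{j-1}<\theta\le\Gamma_j$. Each measure blocks at most one counter, and $\delta_i$ blocks none. Since $M=m+2$, some counter $j$ is blocked by none of our measures. Advance that counter.

Fix one of the measures, and mark the new quantities with primes. Then $g_j'=1-o_j$ and $o_j'=1$, while $g_l$ and $o_l$ are unchanged for $l\ne j$. The conditions (3.10) with index below $j$ are unaffected. The condition with index $j$ becomes
$$1\le\Gamma_{j-1}/\theta+(1+q^2)g_j'.\tag{3.11}$$
This is clear if $\Gamma_{j-1}\ge\theta$. Otherwise $\Gamma_j<\theta$, because $j$ is not blocked. With $t=1-\Gamma_{j-1}/\theta$, this says that $g_j<\theta t$. Then (3.10) gives
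$$g_j'=1-o_j\ge t-(1+q^2)\theta t=\frac t{1+q^2},$$
which is (3.11). Finally, (3.11) implies $\Gamma_j'\ge\theta$. So the conditions with index $l>j$ hold too, since $o_l\le1$. This proves (B).

**Step 3. Moving slowly from $u_i$ to $u_{i+1}$.** Let $N=\lceil8/\gamma\rceil$, so that $N\le9/\gamma$. For $n=iN+l$ with $0\le l\le N$, put
$$\nu_n=\left(1-\frac lN\right)\delta_i+\frac lN\delta_{i+1},\qquad v_n=\sum_k\nu_n(k)u_k,$$
and use these $v_n$ in Step 1. Suppose that $\delta_i\in\mathcal S_{i+1}$ and $iN<n\le(i+1)N$. We claim that
$$h_{k-1}(x_n)\ge\begin{cases}\sigma^2R(\nu_k,\nu_n),&1\le k\le iN,\\0,&iN<k<n.\end{cases}\tag{3.12}$$
For $1\le k<n$, the definitions give
$$h_{k-1}(x_n)=\sigma^2\langle Bv_k,v_n-v_k\rangle+\sigma^2\langle\kappa(v_k-v_{k-1}),v_n-v_k\rangle-\varepsilon\varepsilon'.\tag{3.13}$$

*Case 1: $k\le iN$.* Put $P=\sum_{l\ne l'}\nu_k(l)\nu_n(l')$. Convexity of $v\mapsto\langle Bv,v\rangle$ gives
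$$\langle Bv_k,v_n-v_k\rangle\ge R(\nu_k,\nu_n)+\gamma P.$$
Also $\|v_n-v_k\|\le2P$. The probability vectors $\nu_k$ and $\nu_n$ are distinct and have entries in $N^{-1}\mathbb Z$. Hence, for a suitable $l$,
$$P\ge\nu_k(l)(1-\nu_n(l))\ge\nu_k(l)-\nu_n(l)\ge1/N.$$

*Case 2: $k>iN$.* Put $P=(n-k)/N\ge1/N$. Then $v_n-v_k=P(u_{i+1}-u_i)$ has norm at most $2P$. Since $v_k-u_i$ is a nonnegative multiple of $u_{i+1}-u_i$, property (A) applied to $\delta_i\in\mathcal S_{i+1}$ gives
$$\langle Bv_k,v_n-v_k\rangle\ge P\langle Bu_i,u_{i+1}-u_i\rangle\ge\gamma P.$$

In both cases $\|v_k-v_{k-1}\|\le2/N$. By (3.13), the left side of (3.12) exceeds the right side by at least
$$\sigma^2\left(\gamma-\frac4N\right)P-\varepsilon\varepsilon'\ge\frac{\sigma^2\gamma^2}{18}-\varepsilon\varepsilon'=\varepsilon\left(\frac{a\gamma^2}{3600}-\varepsilon'\right).$$
This is nonnegative by (3.5), so (3.12) holds.

**Step 4. Responding to the rule.** We choose $\tau(1),\tau(2),\dots$ inductively so that the following holds for every $i$.

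*With the values (3.7), Algorithm 3.1 produces $x_0,\dots,x_{iN}$. Moreover, there are numbers $\pi_k^l\ge0$ such that the functions and measures*
$$F^l=\sum_{k=1}^{iN}\pi_k^lh_{k-1},\qquad\mu^l=\sum_{k=1}^{iN}\pi_k^l\nu_k\qquad(1\le l\le m+1)$$
*satisfy*
$$\mu^l\in\mathcal S_i,\qquad\{z\in C:F^l(z)\ge0\text{ for all }l\}\subset D_{iN}.\tag{3.14}$$

By Step 1, every finite history used here comes from an admissible mapping, so the rule is defined on it. The values in (3.7) with index $n$ involve only $v_n$ and $v_{n+1}$, so later choices do not alter the history.

For $i=0$ the sums are empty and the assertion is trivial. Assume it for $i$, and choose $\tau(i+1)$ by (B). Each $\mu^l$ then belongs to both $\mathcal S_i$ and $\mathcal S_{i+1}$. For $iN<n\le(i+1)N$, (3.12) and (A) give
$$F^l(x_n)\ge\sigma^2R(\mu^l,\nu_n)\ge0.$$
Together with the second line of (3.12) and $h_{n-1}(x_n)=0$, this shows that
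$$x_n\in D_{iN}\cap W_{iN}\cap\dots\cap W_{n-1}.\tag{3.15}$$
If the algorithm has produced $x_0,\dots,x_{n-1}$, then $D_n$ contains the set in (3.15) and is contained in $C\cap W_{n-1}$, whatever the rule chose. By (3.8), the next iterate is $x_n$. Thus the algorithm produces $x_0,\dots,x_{(i+1)N}$.

The set $D_{(i+1)N}$ is the intersection of $C$ with $m+1$ half-spaces. Each of them contains
$$\{z\in C:F^l(z)\ge0\text{ for all }l,\ \ h_{k-1}(z)\ge0\text{ for }iN<k\le(i+1)N\}.$$
Omit any $F^l$ whose coefficients all vanish. The remaining functions are positive at $p$. By Lemma 2.3, each of the $m+1$ half-spaces contains a set $\{z\in C:F(z)\ge0\}$, where $F$ is a nonnegative combination of these functions.

The corresponding combination of the $\mu^l$ and $\nu_k$ is a nonnegative combination of $\mu^1,\dots,\mu^{m+1},\delta_i,\delta_{i+1}$. It therefore belongs to $\mathcal S_{i+1}$. This proves (3.14) for $i+1$.

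Finally, apply Step 1 to the whole sequence $\{v_n\}$. We obtain a single Banach contraction $T$ with fixed point $p$ for which the rule generates $\{x_n\}$. We have $\|x_n-Tx_n\|=\varepsilon\|d_n\|\ge\varepsilon$, and the last coordinate shows that $\|x_n-p\|\ge1$. $\square$

**Remark 3.4.** The situation is different for a constant mapping $f\equiv u$. For $n\ge1$, keep Haugazeau's half-space $G_n^1=\{z:\langle u-x_n,z-x_n\rangle\le0\}$. Then
$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-u\|^2-\|x_n-u\|^2,$$
and (2.3) gives $E_1(f)=0$. The next corollary shows that an arbitrarily small contraction constant is enough to lose this property for every $m$.

**Corollary 3.5.** *Let $\dim H=\infty$, let $C$ be as in (3.3), and let $0<\rho<1$. The affine $\rho$-contraction $f(v,s,t)=(\kappa v,0,-1)$ satisfies*
$$E_m(f)\ge\frac{a(1-\rho^2)^3}{3600}\,q^{16m+28},\qquad m\ge0.$$

*Proof.* Apply Theorem 3.2 with $\Lambda=0$, $\lambda=0$ and $\varepsilon=a\gamma^2/3600$. $\square$

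**Corollary 3.6.** *Let $\dim H=\infty$ and let $C$ be as in (3.3). For every sequence $\{\varepsilon_m\}\subset(0,a/100]$ tending to zero, there is a Meir-Keeler contraction $f:C\to C$ with $E_m(f)\ge\varepsilon_m$ for all $m\ge0$.*

*Proof.* Take $\rho=1/2$. For $k\ge0$, put
$$\eta_k=\frac{ac^6q^{16k+28}}{3600},\qquad t_k=2^{-k-1}\eta_k,\qquad r_k=\sup_{l\ge k}\varepsilon_l.$$
Let $P_k$ be the projection of $\ell^2$ onto the closed ball of radius $r_k$ about 0, and let $S$ be the shift $Se_n=e_{n+1}$. Define $f$ by (3.4) with
$$\Lambda(s)=S\left(\Big(1-\sum_kt_k\Big)s+\sum_kt_kP_ks\right).$$
This mapping sends $\Sigma$ into $\Sigma$, and both $\Lambda$ and $f$ are nonexpansive.

Given $\eta>0$, choose $k$ with $r_k\le\eta/8$. Let $z,z'\in C$ have second components $s,s'$, and suppose that $\|z-z'\|\ge\eta$. If $\|s-s'\|\le\|z-z'\|/2$, then $\|f(z)-f(z')\|\le\|z-z'\|/\sqrt2$. Otherwise $\|P_ks-P_ks'\|\le2r_k\le\|s-s'\|/2$, and hence
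$$\|f(z)-f(z')\|\le(1-t_k/2)\|z-z'\|.$$
By the observation after Lemma 2.1, $f$ is a Meir-Keeler contraction.

For $k\le m$, the projection $P_k$ fixes $\varepsilon_me_n$. Therefore $\Lambda(\varepsilon_me_n)=\lambda_m\varepsilon_me_{n+1}$, where $\lambda_m$ is independent of $n$ and
$$0\le1-\lambda_m\le\sum_{k>m}t_k\le\eta_m.$$
Thus (3.5) holds with $\varepsilon=\varepsilon_m$, and Theorem 3.2 applies. $\square$

We turn to the upper bound. The rule below stores the supporting half-spaces from $m$ steps of an auxiliary iteration. It renews them only when one of the auxiliary projections has moved appreciably, and it needs no additional values of $T$.

**Algorithm 3.7.** Fix $m\ge1$, $\delta>0$ and a mapping $\Psi:H\times C\to H$. Maintain pairs $(w^j,z^j)$, $1\le j\le m$, with
$$w^1=x_0,\qquad w^{j+1}=\Psi(w^j,z^j).\tag{3.16}$$
Initially, take $z^j=proj_C(w^j)$. At step $n$ of Algorithm 3.1, proceed as follows.

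1. Find the least $j$ with $\|proj_{D_n}(w^j)-z^j\|>\delta$. If there is none, leave all pairs unchanged.
2. If there is one, replace $z^j$ by $proj_{D_n}(w^j)$. Then, for $l=j+1,\dots,m$ in turn, recompute $w^l$ from (3.16) and put $z^l=proj_{D_n}(w^l)$.
3. Set $G_n^l=\{z:\langle w^l-z^l,z-z^l\rangle\le0\}$ for $1\le l\le m$.

A renewed half-space contains $D_n$ by (2.1). An unchanged one contains $D_n$ by (3.1), or by the initialization when $n=0$. So this is an $m$-rule.

**Theorem 3.8.** *Let $H$ be any real Hilbert space, and let $C$ have diameter $\Delta\in(0,\infty)$.*

(i) *If $f:C\to C$ is a $\rho$-contraction with $0<\rho<1$, then*
$$E_m(f)\le\frac{24\,\Delta\,q^{m-1}}{a(1-bL)(1-\rho)\sqrt{1-\rho^2}},\qquad m\ge1.$$

(ii) *If $f:C\to C$ is a Meir-Keeler contraction, then $E_m(f)\to0$ as $m\to\infty$.*

*Proof.* We first show that the pairs in Algorithm 3.7 change only finitely often. Suppose that the pairs with index below $j$ have stopped changing. Then $w^j$ is fixed. If $z^j$ is replaced by $\tilde z=proj_{D_n}(w^j)$, then $\tilde z$ lies in the old half-space with index $j$. Hence
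$$\|\tilde z-w^j\|^2\ge\|z^j-w^j\|^2+\|\tilde z-z^j\|^2>\|z^j-w^j\|^2+\delta^2.$$
Since $C$ is bounded, this happens only finitely often. By induction on $j$, the pairs are eventually constant. Their final values satisfy
$$\|proj_{D_n}(w^j)-z^j\|\le\delta\qquad\text{for }1\le j\le m\text{ and all large }n.\tag{3.17}$$

(i) The auxiliary iteration will be the Peaceman-Rachford iteration of Lions and Mercier [8]. Its contraction factor in this setting is known (see [4]), and we recall the computation.

Extend $f$ to $H$ as $f\circ proj_C$, and put $A=(I-f)/c$. The equation $x+Ax=y$ is equivalent to $x=(cy+f(x))/(1+c)$. So $I+A$ is bijective by Banach's theorem, and we may define $\Phi=(I-A)(I+A)^{-1}$.

For $X=x-x'$ and $Y=Ax-Ax'$, the inequality $\|X-cY\|\le\rho\|X\|$ becomes
$$2\langle X,Y\rangle\ge c(\|X\|^2+\|Y\|^2).$$
It follows that $\|X-Y\|^2\le\frac{1-c}{1+c}\|X+Y\|^2$. Thus $\Phi$ is a $q$-contraction. In Algorithm 3.7, take
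$$\Psi(w,z)=\Phi(2z-w),\qquad\delta=\tfrac12(1-q)\Delta q^{m-1}.$$

For large $n$, let $u$ be the fixed point of $proj_{D_n}f$, and put $w=u-Au$. Then
$$proj_{D_n}(w)=u,\qquad\Phi(2u-w)=w,\qquad\|x_0-w\|\le2\Delta/c.$$
By (3.17) and the nonexpansiveness of $2\,proj_{D_n}-I$,
$$\|w^{j+1}-w\|\le q\left(\|w^j-w\|+2\delta\right).$$
Consequently,
$$\|z^m-u\|\le\frac{2\Delta q^{m-1}}c+\frac{1+q}{1-q}\,\delta\le\eta:=\frac{3\Delta q^{m-1}}c.$$
Since $\|x_n-u\|\le\rho\|x_{n-1}-u\|$, we obtain
$$\|x_n-z^m\|\le\rho\|x_{n-1}-z^m\|+2\eta$$
for all large $n$. Hence $\limsup_n\|x_{n+1}-x_n\|\le4\eta/(1-\rho)$. Applying (2.3) with $z=x_{n+1}$ proves (i).

(ii) Fix $\eta>0$ and take $r$ from Lemma 2.1. Since $f$ is nonexpansive,
$$\|f(x)-f(y)\|\le r\|x-y\|+(1-r)\eta,\qquad x,y\in C.$$
Take $\Psi(w,z)=f(z)$ and $\delta=(1-r)\eta$. For large $n$ and $1\le j<m$, (3.17) gives
$$\|x_{n+j+1}-z^{j+1}\|\le\|f(x_{n+j})-f(z^j)\|+\delta\le r\|x_{n+j}-z^j\|+2(1-r)\eta.$$
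Thus $\|x_n-z^m\|\le r^{m-1}\Delta+2\eta$ for all large $n$. By (2.3),
$$E_m(f)\le\frac{4(r^{m-1}\Delta+2\eta)}{a(1-bL)}.$$
Let $m\to\infty$ and then $\eta\to0$. $\square$

**Corollary 3.9.** *Let $\dim H=\infty$ and $0<\rho<1$. Let $m_\rho(\varepsilon)$ be the least $m$ such that $E_m(f)\le\varepsilon$ for every $\rho$-contraction $f$ of every nonempty closed convex set of diameter at most 4. Then*
$$\frac1{16\operatorname{arcosh}(1/\rho)}\le\liminf_{\varepsilon\to0}\frac{m_\rho(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{m_\rho(\varepsilon)}{\log(1/\varepsilon)}\le\frac1{\operatorname{arcosh}(1/\rho)}.$$

*Proof.* Take logarithms in Corollary 3.5 and Theorem 3.8(i), and use (1.4). $\square$

**Remark 3.10.** The factor 16 does not depend on $\rho$. Each further digit of accuracy therefore costs, asymptotically, a number of half-spaces of order $(1-\rho)^{-1/2}$ as $\rho\to1$, and of order $1/\log(1/\rho)$ as $\rho\to0$. We have not determined the exact constant. The lower bound uses infinite dimension and the determinism of the rule, and we make no claim about randomized rules or a fixed finite dimension.
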